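# Economics of Selection versus a Tuned Budget: The Largest Worst-Case Gain with $k$ Gaussian Alternatives and Known Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economics of selection (EoS) procedures minimize expected sampling cost plus expected opportunity cost. A fixed-budget procedure can be tuned to the same objective, and we ask how much is lost by doing so. We consider $k$ independent Gaussian alternatives with known variances, each sampled at least once, and evaluate procedures by their worst case over a known set of mean vectors. Over all such sets, variances, and sampling costs, the largest ratio of the best fixed-budget total cost to the best EoS total cost is $k$ plus a term of exact order $\sqrt{k}\log k$. The upper bound holds at every cost level. It follows from a conversion of any sequential procedure with bounded expected cost into a fixed-budget procedure that at most triples the probability of each selection. The lower bound uses a specially constructed finite set with tied best alternatives, and lets the sampling cost tend to zero.

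**Key words:** ranking and selection; best arm identification; expected opportunity cost; fixed budget; minimax procedures

## 1. Introduction

A ranking and selection (R&S) procedure samples a finite set of alternatives and then selects one, in the hope that it has the largest mean. Fixed-precision procedures constrain the quality of that selection, and fixed-budget procedures constrain the sampling effort. Chick, Li, and Hong (2026), building on Chick and Gans (2009) and Chick and Frazier (2012), make the case for a third class. Economics of selection (EoS) procedures put both quantities on a monetary scale and minimize their sum. In the frequentist version, the sum is evaluated in the worst case over a set of configurations.

Those authors note that one could pursue the EoS objective by optimizing the budget of a fixed-budget procedure. In their Bayesian example, free stopping lowers the total cost from 418.6 to 194.7. We ask how far such a separation can be pushed in their frequentist formulation. The answer is the most that a modeler can gain by moving from the second class to the third.

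Earlier comparisons of stopping rules mostly fix a model. Chernoff (1959), Nitinawarat et al. (2013), and Naghshvar and Javidi (2013) study error exponents for a given finite family of hypotheses. Carpentier and Locatelli (2016), Komiyama et al. (2022), Degenne (2023), and Goldberger (2026) identify limits on matching instance-specific benchmarks with a fixed budget. For the total-cost objective, Adusumilli (2022) finds minimax policies for two alternatives. Harding and Kandasamy (2025) obtain minimax bounds for $k$ unstructured alternatives, up to logarithmic factors.

The closest general reduction is that of Balagopalan et al. (2026), who convert fixed-confidence procedures to fixed-budget procedures when the best alternative is unique. They start from a sample-size bound that holds with probability $1-\alpha$, and obtain such a bound from a weaker one by running order $\log(1/\alpha)$ copies. The EoS objective controls only the *expected* sampling cost, and its implied error probabilities can be arbitrarily small. We therefore need a conversion whose overhead does not depend on $\alpha$.

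For Gaussian alternatives with known variances, we show that the largest possible gain is $k$ plus a term of exact order $\sqrt k\log k$. Section 2 states this result precisely. Section 3 gives an elementary example with gain at least $k-1$. Section 4 presents the conversion behind the upper bound, and Section 5 constructs the matching lower bound. Section 6 discusses scope and open questions. Proofs are in the appendix.

## 2. Three Worst-Case Total Costs

There are $k\ge2$ alternatives. Observations are independent, and those from alternative $i$ have distribution $\mathrm{Normal}(\theta_i,\sigma_i^2)$ and cost $c_i>0$ each. The variances $\sigma_i^2>0$ are known. The mean vector $\theta$ lies in a known, nonempty, and otherwise arbitrary set $\Theta\subseteq\mathbb R^k$.

A procedure $\pi$ may allocate adaptively and may randomize. We require it to take at least one observation from every alternative. Let $N_i$ be its sample size from alternative $i$, let $T=\sum_i c_iN_i$ be its sampling cost, and let $D$ be its selection. Its expected opportunity cost is
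$$\mathrm{EOC}(\pi,\theta)=\mathrm E_\theta\big[\max_i\theta_i-\theta_D\big].$$
Logarithms are natural unless a base is shown, and constants in $O(\cdot)$ are universal.

### 2.1. Economics of Selection and Fixed-Precision Procedures

The minimax EoS value is
$$V=\inf_\pi\sup_{\theta\in\Theta}\big\{\mathrm E_\theta[T]+\mathrm{EOC}(\pi,\theta)\big\}.$$
It is positive and finite.

A fixed-precision design sets an EOC target and minimizes the worst-case expected sampling cost. After the target is tuned, the total cost that it certifies is
$$\inf_\pi\Big\{\sup_{\theta\in\Theta}\mathrm E_\theta[T]+\sup_{\theta\in\Theta}\mathrm{EOC}(\pi,\theta)\Big\}.$$
Both terms are nonnegative, so this value lies between $V$ and $2V$.

### 2.2. Fixed-Budget Procedures

A fixed-budget procedure commits to a budget $B$, pays it in full, and satisfies $T\le B$ on every sample path. Its allocation may be fully sequential. With the budget tuned to $\Theta$, the value is
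$$F=\inf_{B}\ \inf_{\pi:\,T\le B}\Big\{B+\sup_{\theta\in\Theta}\mathrm{EOC}(\pi,\theta)\Big\}.$$
This class contains every one-stage procedure with deterministic sample sizes.

### 2.3. Summary of the Comparison

Let $\rho_k$ be the supremum of $F/V$ over all configuration sets, variances, and sampling costs for $k$ alternatives.

**Theorem 1 (Largest gain over a tuned budget).** *In the model above, there is a universal constant $K$ such that, for every $k\ge2$,*
$$\rho_k\le k+K\sqrt k\log k.$$
*Conversely, as $k\to\infty$,*
$$\rho_k\ge k+\tfrac1{12}\sqrt k\,\log_2k-O(\sqrt k).$$
*The lower bound is obtained with a finite set $\Theta$, unit variances, and a common sampling cost $c\downarrow0$.*

## 3. An Example with a Linear Gain

Both bounds in Theorem 1 use a form of the standard change-of-measure inequality. Write $z(p)=\sqrt{2\log(1/p)}$, with $z(0)=\infty$.

For a deterministic array $\mu=(\mu_{i,t})$, let $Q$ be the law under which observations are independent and the $t$th observation from alternative $i$ is $\mathrm{Normal}(\mu_{i,t},\sigma_i^2)$. Define
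$$\Gamma_\theta=\sum_{i=1}^k\sum_{t=1}^{N_i}\frac{(\mu_{i,t}-\theta_i)^2}{\sigma_i^2}.$$

**Lemma 2 (Change of measure).** *Let $E$ be an event determined by a procedure's history at stopping. Suppose that $Q(E)>0$ and that the number of observations is bounded on $E$. Then*
$$z\big(\mathrm P_\theta(E)\big)\le z\big(Q(E)\big)+\sqrt{\mathrm E_Q[\Gamma_\theta\mid E]}.$$

Free stopping is valuable when a correct guess is cheap to confirm, but an unlucky sample path can delay that guess. The next lemma separates these two requirements.

**Lemma 3 (A criterion for a gain of $\kappa$).** *Let $\Theta$ be finite, let $\sigma_i=1$ and $c_i=c$ for all $i$, and let $\kappa>0$. Suppose that:*

*(a) Each $\vartheta\in\Theta$ has indices $d(\vartheta)$ and $j(\vartheta)$ such that $|\theta_{j(\vartheta)}-\vartheta_{j(\vartheta)}|\ge1$ for every $\theta\in\Theta$ under which $d(\vartheta)$ is not a best alternative.*

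*(b) For every integer $n\ge k$, there is an array $\mu$ with the following property. For all sample sizes with $\sum_iN_i\le n$ and every selection $D$, some $\theta\in\Theta$ has $\theta_D<\max_i\theta_i$ and $\Gamma_\theta\le n/\kappa$.*

*Then $\liminf_{c\downarrow0}F/V\ge\kappa$.*

Consider the classical search problem in which exactly one alternative exceeds a known standard, so that $\Theta=\{e_1,\dots,e_k\}$ consists of the unit vectors. Condition (a) holds with $d(e_i)=j(e_i)=i$. For (b), take $\mu=0$ and choose $i\ne D$ with $N_i\le n/(k-1)$. Then $\Gamma_{e_i}=N_i$. Hence $\rho_k\ge k-1$.

Theorem 1 shows that no configuration set improves on this example to first order.

## 4. Converting a Sequential Procedure to a Fixed Budget

Fix a procedure $\pi$ with $\sup_{\theta\in\Theta}\mathrm E_\theta[T]\le C<\infty$, and fix $\eta\in(0,1]$. We first extract from $\pi$ a selection and an allocation for each configuration. We then find a configuration that agrees with the truth on the alternatives that its own allocation emphasizes.

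### 4.1. A Certificate for Each Configuration

**Lemma 4 (Certificates).** *Every $\vartheta\in\Theta$ has a selection $d(\vartheta)$ and weights $w_i(\vartheta)\ge0$, with $\sum_iw_i(\vartheta)\le1$, such that for every $\theta\in\Theta$,*
$$z\big(\mathrm P^\pi_\theta(D=d(\vartheta))\big)\le z\Big(\frac{\eta}{2k}\Big)+\bigg((1+\eta)C\sum_i w_i(\vartheta)\frac{(\vartheta_i-\theta_i)^2}{c_i\sigma_i^2}\bigg)^{1/2}.$$

Thus a selection that $\pi$ rarely makes under $\theta$ is attached only to configurations far from $\theta$.

Set $U=(1+\eta)^2(1+2\eta)^2C$. For the rest of this section, multiply coordinate $i$ of every configuration and observation by $\sqrt{U/c_i}/\sigma_i$, and keep the same notation. Write $\|x\|_w^2=\sum_iw_ix_i^2$. Lemma 4 becomes
$$z\big(\mathrm P^\pi_\theta(D=d(\vartheta))\big)\le z\Big(\frac{\eta}{2k}\Big)+\frac{\|\vartheta-\theta\|_{w(\vartheta)}}{(1+2\eta)\sqrt{1+\eta}}.\tag{1}$$

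### 4.2. Finding and Verifying a Candidate

The configuration nearest to a vector of sample means can differ from the truth by twice the noise. Compensating for that factor by equal allocation would quadruple the budget. We instead take extra observations where the candidate's weights call for them, and abandon the candidate if the estimates move too much.

Set
$$L=\lceil\log_2(8/\eta)\rceil,\qquad \lambda=\sqrt{2\log(k(L+1))}\ge1.$$
For $l=0,\dots,L$, a *batch* $Z_{i,l}$ is the mean of $\lceil2^lU/c_i\rceil$ new observations from alternative $i$. Its variance is at most $2^{-l}$, and we add independent Gaussian noise to make it exactly $2^{-l}$. We call $2^l$ the *price* of the batch. Its monetary cost is at most $2^lU+c_i$.

Batches from each alternative are bought in order. Let $l_i$ be the last level bought, and let $y_i=Z_{i,l_i}$. For $l\ge1$, define
$$\tau_l=\lambda\big(2^{-l/2}+2^{-(l-1)/2}\big),\qquad \delta_{i,l}=\big(|Z_{i,l}-Z_{i,l-1}|-\tau_l\big)_+ .$$
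Subtracting $\tau_l$ discards ordinary noise, as in the soft thresholding of Donoho and Johnstone (1994). The procedure tracks
$$G=\frac1{32}\sum_i\sum_{l=1}^{l_i}2^l\delta_{i,l}^2,\qquad r=\Big(\inf_{\vartheta\in\Theta}\|\vartheta-y\|_\infty-\lambda\Big)_+ .$$
The current *candidate* is the first $\vartheta$ in a fixed dense sequence in $\Theta$ that satisfies $\|\vartheta-y\|_\infty\le r+\lambda+1$.

**Procedure Verify.**

1. **Initialization.** Buy $Z_{i,0}$ for every $i$. Record the candidate $\vartheta^0$ and the value $r_0$ of $r$. Set $b=r_0^2+\lambda^2$.
2. **New round.** If $G\ge b/\eta^2$, return $\vartheta^0$. Otherwise fix, for this round, the current candidate $\vartheta$, its weights $w=w(\vartheta)$, and
$$H=\eta b+G,\qquad a=\sqrt{r^2+H}-r.$$
3. **Refinement.** For $s=1,\dots,L$, buy the next batch of every $i$ with $2^{l_i}<2^sw_i$. Let $\delta^{(s)}$ contain the new values $\delta_{i,l_i}$, with zeros in the other coordinates. If $\|\delta^{(s)}\|_w>a/L$, the round *fails*: go immediately to Step 2.
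4. **Acceptance.** If all $L$ refinements pass, return $\vartheta$.

A failed round increases $G$, which makes later rounds more tolerant. This limits the total expense of failures.

**Proposition 5 (Price of verification).** *On every sample path, Procedure Verify terminates with total price at most $k+O(L^2/\eta)$.*

To measure the noise, regard all batches as generated in advance and put
$$u_{i,l}=\big(2^{l/2}|Z_{i,l}-\theta_i|-\lambda\big)_+,\qquad \mathcal E=\sum_{i=1}^k\sum_{l=0}^Lu_{i,l}^2.$$

**Proposition 6 (Accuracy of verification).** *For every $\theta\in\Theta$, we have $\mathrm E_\theta[e^{\mathcal E/2}]\le e$. On every sample path, the returned configuration $\hat\vartheta$ satisfies*
$$\|\hat\vartheta-\theta\|_{w(\hat\vartheta)}\le(1+2\eta)\sqrt{\mathcal E}+11\lambda.$$

The coefficient of $\sqrt{\mathcal E}$ is close to one, which gives the leading constant in Theorem 1.

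### 4.3. The Fixed-Budget Procedure

The additive terms in (1) and Proposition 6 inflate the selection probabilities. We offset that inflation by calling Procedure Verify only rarely. Set
$$\eta=\frac{\log k}{\sqrt k},\qquad \beta=11\lambda+z\Big(\frac\eta{2k}\Big),\qquad J=\Big\lceil\frac{1+\beta^2/\eta}{\log2}\Big\rceil.$$

**Procedure Convert.**

1. **Restarts.** Make up to $J$ independent runs of $\pi$. Abort a run if its next observation would raise its cost above $2C$. As soon as a run finishes, make its selection.
2. **Verification.** If all runs are aborted, apply Procedure Verify to new observations and select $d(\hat\vartheta)$.

**Theorem 7 (Conversion).** *If $\sup_{\theta\in\Theta}\mathrm E^\pi_\theta[T]\le C$, then Procedure Convert spends at most $\big(k+O(\sqrt k\log k)\big)C$ on every sample path. For every $\theta\in\Theta$ and every alternative $d$,*
$$\mathrm P_\theta^{\mathrm{Convert}}(D=d)\le3\,\mathrm P_\theta^\pi(D=d).$$

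The conversion does not refer to a loss function. It therefore preserves the EOC, the probability of incorrect selection, and the probability of a bad selection simultaneously, each to within a factor of three.

## 5. A Configuration Set That Requires the Second-Order Term

The overhead in Theorem 7 balances $k\eta$ against $L^2/\eta$. The factor $L^2$ arises because Procedure Verify divides its tolerance among $L$ doublings of the sample size. We now show that every fixed-budget procedure faces the same difficulty. The unfavorable sample paths have means that fall slightly at each doubling. Time-varying means also appear in the fixed-budget lower bounds of Komiyama et al. (2022).

For large $k$, set
$$m=\lfloor k/2\rfloor,\qquad M=\big\lfloor\tfrac12\log_2k\big\rfloor,\qquad g=\frac1{6\sqrt k},\qquad\gamma=Mg,\qquad\varepsilon=\frac1k.$$
There are $m$ *contenders* and $m$ *gauges*, each indexed modulo $m$. If $k$ is odd, the remaining alternative always has mean $-3$. The possible means are as follows.

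| Type | Ordinary means | Flagged mean |
|---|---|---|
| Contender | $0$ or $-\varepsilon$ | $-1-\varepsilon$ |
| Gauge | $-3-xg$, at level $x\in\{0,\dots,M\}$ | $-2-\gamma$ |

Let $\Theta_k$ contain all assignments of these means that obey three rules.

1. Exactly one alternative is flagged.
2. If contender $i$ has nonzero mean, then gauge $i$ is ordinary and at level $M$.
3. If contender $i-1$ is flagged, then contender $i$ has mean zero.

Every flag points to a best contender, so a sequential procedure needs only to find the flag and confirm it. A fixed-budget procedure that sees no flag has two options. It can keep searching, which is more expensive among the gauges than in Section 3. It can also try to rule out level $M$ for one gauge, which the falling means make difficult.

**Proposition 8 (Lower-bound construction).** *For all sufficiently large $k$, the set $\Theta_k$ satisfies the conditions of Lemma 3 with*
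$$\kappa\ge k+\tfrac1{12}\sqrt k\,\log_2k-O(\sqrt k).$$

## 6. Discussion

Under a worst-case criterion, the two traditional classes are at very different distances from EoS. A tuned EOC target always certifies a total cost within a factor of two of the EoS value. A tuned budget can lose a factor of about $k$, even with fully adaptive allocation. With Gaussian observations and known variances, it cannot lose appreciably more.

Theorem 1 is a statement about the worst configuration set. It does not assert a large gain for the unrestricted set or the usual indifference-zone set. The constants in the two second-order terms do not match, and the constant in the lower bound is small, so that term matters only for very large $k$. Procedure Convert also needs the certificates of $\pi$ and nearest points in $\Theta$, and we make no claim about computing them efficiently.

Open questions include the limit, if it exists, of $(\rho_k-k)/(\sqrt k\log k)$, and the corresponding ratio when the variances are unknown but capped.

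## Appendix A. Mathematical Proofs

### A.1. Section 3: Change of measure and the criterion

**Proof of Lemma 2.** Truncate the procedure at a deterministic bound on the number of observations on $E$. Let
$$Y=\sum_i\sum_{t\le N_i}\frac{(\mu_{i,t}-\theta_i)(X_{i,t}-\mu_{i,t})}{\sigma_i^2},$$
where $X_{i,t}$ denotes the observations. The likelihood ratio of the stopped history is $d\mathrm P_\theta/dQ=e^{-Y-\Gamma_\theta/2}$. Optional stopping gives $\mathrm E_Q[e^{vY-v^2\Gamma_\theta/2}]=1$ for every $v>0$.

Write $\zeta=z(Q(E))$ and $\bar\Gamma=\mathrm E_Q[\Gamma_\theta\mid E]$. Restricting the last expectation to $E$ and applying Jensen's inequality gives
$$v\,\mathrm E_Q[Y\mid E]-v^2\bar\Gamma/2\le\zeta^2/2.$$
Optimizing over $v$ yields $\mathrm E_Q[Y\mid E]\le\zeta\sqrt{\bar\Gamma}$. A second application of Jensen's inequality gives
$$\mathrm P_\theta(E)\ge Q(E)\exp\big(-\zeta\sqrt{\bar\Gamma}-\bar\Gamma/2\big)=\exp\big(-(\zeta+\sqrt{\bar\Gamma})^2/2\big).\qquad\square$$

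**Proof of Lemma 3.** Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive opportunity costs in $\Theta$. Fix $\xi\in(0,1)$.

*Upper bound on $V$.* We use a guess-and-confirm scheme in the manner of Chernoff (1959) and Yamamoto and Itoh (1979). Set $n_c=\lceil2\log(1/c)/(1-\xi)^2\rceil$.

A trial takes $\lceil\sqrt{n_c}\rceil$ observations from each alternative and finds a configuration $\vartheta\in\Theta$ nearest to the sample means. It then takes $n_c$ new observations from $j(\vartheta)$. If their mean is within $\xi$ of $\vartheta_{j(\vartheta)}$, it selects $d(\vartheta)$. Otherwise an independent trial begins.

Because $\Theta$ is finite, the probability $p_\theta$ that a trial makes a selection tends to one uniformly in $\theta$. By (a), the probability that a trial makes an incorrect selection is at most $e^{-n_c(1-\xi)^2/2}\le c$. Therefore
$$V\le\max_\theta\frac{c\big(n_c+k\lceil\sqrt{n_c}\rceil\big)+\Delta_{\max}c}{p_\theta}=\frac{2+o(1)}{(1-\xi)^2}\,c\log(1/c).$$

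*Lower bound on $F$.* Take a procedure with budget $B$, and let $n=\lfloor B/c\rfloor$. Condition (b) assigns a configuration to every outcome $(N_1,\dots,N_k,D)$. Under the corresponding law $Q$, some $\theta$ is assigned with probability at least $1/|\Theta|$. Lemma 2 gives
$$\mathrm{EOC}(\pi,\theta)\ge\Delta_{\min}\exp\Big(-\tfrac12\big(\sqrt{n/\kappa}+\sqrt{2\log|\Theta|}\big)^2\Big).$$
If $n\le2\kappa(1-\xi)\log(1/c)$, the right-hand side is at least $c^{1-\xi+o(1)}$, which has larger order than $c\log(1/c)$. Otherwise $B\ge2\kappa(1-\xi)c\log(1/c)$. Hence $\liminf_{c\downarrow0} F/V\ge\kappa(1-\xi)^3$. Let $\xi\downarrow0$. $\square$

### A.2. Section 4: The conversion

**Proof of Lemma 4.** Markov's inequality gives $\mathrm P_\vartheta(T\le(1+\eta)C)\ge\eta/(1+\eta)\ge\eta/2$. For some $d(\vartheta)$, the event
$$E=\{T\le(1+\eta)C,\ D=d(\vartheta)\}$$
therefore has probability at least $\eta/(2k)$ under $\vartheta$. Define
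$$w_i(\vartheta)=\frac{c_i\,\mathrm E_\vartheta[N_i\mid E]}{(1+\eta)C}.$$
These weights sum to at most one. Apply Lemma 2 with $Q=\mathrm P_\vartheta$, and use $\mathrm P_\theta(D=d(\vartheta))\ge\mathrm P_\theta(E)$. $\square$

The next two proofs use the bound
$$\sum_{l\ge1}\tau_l=(1+\sqrt2)^2\lambda<6\lambda.\tag{2}$$

**Proof of Proposition 5.**

*Price of a round.* At the start of a round, $2^{l_i}\ge1\ge w_i$. By induction, after refinement $s$,
$$2^{l_i}\ge2^sw_i\quad\text{for all }i.\tag{3}$$
A batch bought from alternative $i$ in refinement $s$ has price less than $2^{s+1}w_i$. Thus no level exceeds $L$. A round that ends at refinement $s$ has price less than $2^{s+2}\le64/\eta$. Each failed round buys at least one batch, so the procedure terminates.

*Progress in a failed round.* Suppose a round fails at refinement $s$, and let $H'$ be the resulting value of $\eta b+G$. By (3),
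$$H'-H\ge\frac{2^s}{32}\|\delta^{(s)}\|_w^2>\frac{2^sa^2}{32L^2}.$$
The price of that round is therefore at most $128L^2(H'-H)/a^2$.

We next bound $a$ from below. At the start of the round, (2) and the Cauchy–Schwarz inequality give
$$|y_i-Z_{i,0}|\le6\lambda+\sum_{l=1}^{l_i}\delta_{i,l}\le6\lambda+\sqrt{32G}.$$
Hence $r\le r_0+6\lambda+\sqrt{32G}$, and another use of Cauchy–Schwarz gives $r^2\le69(b+G)$. Consequently,
$$a^2=\frac{H^2}{(\sqrt{r^2+H}+r)^2}\ge\frac{H^2}{4(r^2+H)}\ge\frac{H^2}{280(b+H)}.$$
A failed round thus has price at most
$$O(L^2)\,(H'-H)\frac{b+H}{H^2}.\tag{4}$$

*Summing over rounds.* Every round starts with $\eta b\le H<2b/\eta^2$, and $H$ never decreases. At most $1+\log_2(2/\eta^3)\le3L$ failed rounds have $H'>2H$. These rounds and the accepted round, if there is one, have total price $O(L/\eta)$.

For a failed round with $H'\le2H$, we have
$$(H'-H)\frac{b+H}{H^2}\le4\int_H^{H'}\frac{b+x}{x^2}\,dx.$$
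The intervals $(H,H')$ are disjoint and lie in $[\eta b,4b/\eta^2]$. The integral over that range is at most $1/\eta+\log(4/\eta^3)=O(1/\eta)$. By (4), these rounds have total price $O(L^2/\eta)$. Initialization has price $k$. $\square$

**Proof of Proposition 6.**

*Exponential moment.* With $\phi$ the standard normal density,
$$\mathrm E[e^{u_{i,l}^2/2}]\le1+2\int_0^\infty e^{x^2/2}\phi(x+\lambda)\,dx=1+\frac{2\phi(\lambda)}\lambda\le1+\frac1{k(L+1)}.$$
Independence gives $\mathrm E[e^{\mathcal E/2}]\le e$.

*Bounds on $G$ and $r$.* By definition,
$$|Z_{i,l}-\theta_i|\le2^{-l/2}(u_{i,l}+\lambda).\tag{5}$$
It follows that $2^l\delta_{i,l}^2\le(u_{i,l}+\sqrt2\,u_{i,l-1})^2\le3(u_{i,l}^2+u_{i,l-1}^2)$. Each batch enters at most two such terms, so at all times
$$G\le\frac14\sum_{i:\,l_i\ge1}\ \sum_{l=0}^{l_i}u_{i,l}^2.\tag{6}$$
Let $j$ maximize $|y_i-\theta_i|$. Since $\theta\in\Theta$, (5) gives
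$$r\le2^{-l_j/2}u_{j,l_j}.\tag{7}$$
In particular, $r_0^2\le\mathcal E$ and $b\le\mathcal E+\lambda^2$.

*Return in Step 2.* Here $r_0^2\le b\le\eta^2G\le\eta^2\mathcal E$. Hence
$$\|\vartheta^0-\theta\|_\infty\le(r_0+\lambda+1)+(\sqrt{\mathcal E}+\lambda)\le(1+\eta)\sqrt{\mathcal E}+3\lambda.$$
This suffices because the weights sum to at most one.

*Return in Step 4.* Let $l_i,y,G,r,j$ refer to the start of the accepted round, and let $l_i'$ be the final levels. Define
$$\Delta=\sum_{s=1}^L\delta^{(s)},\qquad x_i=2^{-l_i'/2}u_{i,l_i'}.$$
Acceptance gives $\|\Delta\|_w\le a$. By (3), $w_ix_i^2\le(\eta/8)u_{i,l_i'}^2$. Passing from $\vartheta_i$ through $y_i$ and $Z_{i,l_i'}$ to $\theta_i$, and using (2) and (5), we obtain
$$|\vartheta_i-\theta_i|\le(r+\lambda+1)+(\Delta_i+6\lambda)+(x_i+\lambda)\le r+\Delta_i+x_i+9\lambda.\tag{8}$$

Let $I$ contain all alternatives, except that $j$ is removed if $l_j'=0$. We claim that
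$$r^2+G+\frac14\sum_{i\in I}u_{i,l_i'}^2\le\mathcal E.\tag{9}$$
To check this, substitute (6) and (7) and consider the coefficient of each $u_{i,l}^2$.

- If $(i,l)\ne(j,l_j)$, the coefficient is at most $1/4+1/4$.
- If $(i,l)=(j,l_j)$ and $l_j\ge1$, it is at most $1/2+1/4+1/4$.
- If $(i,l)=(j,l_j)$ and $l_j=0$, it is $1$, because this term occurs neither in (6) nor in the sum over $I$.

This proves (9). Now $(r+a)^2=r^2+G+\eta b$ and $(1+1/\eta)\eta/8\le1/4$. Therefore
$$
\begin{aligned}
\sum_{i\in I}w_i(r+\Delta_i+x_i)^2
&\le(1+\eta)(r+a)^2+(1+1/\eta)\sum_{i\in I}w_ix_i^2\\
&\le(1+\eta)\mathcal E+2\eta b.
\end{aligned}
$$
If $j\notin I$, then $\Delta_j=0$, $w_j\le\eta/8$, and $r+x_j\le2u_{j,0}$. The omitted term is then at most $\eta\mathcal E/2$.

Since $b\le\mathcal E+\lambda^2$, the sum over all alternatives is at most $(1+4\eta)\mathcal E+2\lambda^2$. Its square root is at most $(1+2\eta)\sqrt{\mathcal E}+2\lambda$. The triangle inequality and (8) complete the proof. $\square$

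**Proof of Theorem 7.**

*Budget.* Since $\pi$ samples every alternative, $\sum_ic_i\le C$. Rounding the batch sizes therefore costs at most $(L+1)C$. By Proposition 5, the total expenditure is at most
$$2CJ+U\big(k+O(L^2/\eta)\big)+(L+1)C.$$
Our parameter choices give $L=O(\log k)$, $\beta^2=O(\log k)$, $J=O(\sqrt k)$, and $U=(1+O(\eta))C$. The expenditure is thus at most $\big(k+O(\sqrt k\log k)\big)C$.

*Selection probabilities.* Fix $\theta$ and $d$, and let $\alpha=\mathrm P^\pi_\theta(D=d)$. By Markov's inequality, a run is aborted with probability at most $1/2$. Step 1 therefore selects $d$ with probability at most $\sum_{t\ge0}2^{-t}\alpha=2\alpha$, and Step 2 is reached with probability at most $2^{-J}$.

If Procedure Verify returns $\hat\vartheta$ with $d(\hat\vartheta)=d$, then (1) and Proposition 6 give
$$z(\alpha)\le\sqrt{\mathcal E/(1+\eta)}+\beta.$$
This is impossible when $\alpha=0$. When $\alpha>0$, squaring gives
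$$2\log(1/\alpha)\le\mathcal E+(1+1/\eta)\beta^2\le\mathcal E+2\beta^2/\eta.$$
By Markov's inequality and $\mathrm E[e^{\mathcal E/2}]\le e$, this event has probability at most $e^{1+\beta^2/\eta}\alpha\le2^J\alpha$. The two steps use independent observations, so Step 2 contributes at most $\alpha$. $\square$

### A.3. Section 5: The lower-bound construction

**Proof of Proposition 8.**

*Condition (a).* If gauge $i$ or contender $i-1$ is flagged in $\vartheta$, let $j(\vartheta)$ be the flagged alternative and let $d(\vartheta)$ be contender $i$. Rules 2 and 3 show that this contender has mean zero. In particular, the largest mean is zero throughout $\Theta_k$.

Suppose contender $i$ is not best under $\theta$. By Rule 2, gauge $i$ has mean $-3-\gamma$, which differs from its flagged mean by $1$. By Rule 3, contender $i-1$ is ordinary, so its mean differs from its flagged mean by at least $1$. This proves (a).

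*The array for condition (b).* Given $n$, put $h=n/k$ and
$$x(t)=\#\{l\in\{1,\dots,M\}:t>2^lh\}.$$
Set $\mu_{i,t}=0$ for contenders, $\mu_{i,t}=-3-g\,x(t)$ for gauges, and $\mu_{i,t}=-3$ for the extra alternative, if there is one.

Consider a gauge with $N$ observations that is assigned a level $x\ge x(N)$. For $t\le N$, we have $(x-x(t))^2=\sum_{l=x(t)+1}^x(2(x-l)+1)$. At most $2^lh$ indices $t$ have $x(t)<l$. The gauge's contribution to $\Gamma_\theta$ is therefore
$$g^2\sum_{t\le N}(x-x(t))^2\le g^2h\sum_{l=1}^x\big(2(x-l)+1\big)2^l\le6g^2h\,2^x,\tag{10}$$
where we used $\sum_{q\ge0}(2q+1)2^{-q}=6$. The contribution is zero when $x=0$.

*Choosing the configuration.* Fix the sample sizes and the selection $D$. Let $i^*$ be the index of $D$ if $D$ is a contender, and let $i^*=1$ otherwise. Call every gauge and contender *eligible*, except gauge $i^*$ and contenders $i^*$ and $i^*-1$.

Give gauges the weight $\omega_j=(1-\gamma)^2$ and contenders the weight $\omega_j=(1+\varepsilon)^2$. Define
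$$\Lambda=\min_{j\text{ eligible}}\omega_jN_j,\qquad W=\sum_{j\text{ eligible}}\frac1{\omega_j}=\frac{m-1}{(1-\gamma)^2}+\frac{m-2}{(1+\varepsilon)^2}.$$
Then $W\ge k+k\gamma-O(1)$. For large $k$, we also have $k\le W\le3k/2$ and $(1-\gamma)^{-2}\le3/2$.

The excesses $N_j-\Lambda/\omega_j$ of the eligible alternatives are nonnegative and sum to at most $n-\Lambda W$. Thus $\Lambda\le h$, and $\Lambda/\omega_j\le3h/2$ for every eligible $j$.

Define $\theta$ as follows.

- Flag an eligible alternative that attains $\Lambda$.
- Give contender $i^*$ the mean $-\varepsilon$, and give the other unflagged contenders the mean zero.
- Put each gauge whose contender has nonzero mean at level $M$. There are at most two such gauges, and gauge $i^*$ is one of them.
- Put every other unflagged gauge $j$ at level $x(N_j)$.

The definition of eligibility ensures that Rules 1–3 hold. The selection $D$ has negative mean, so it is not best.

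*Bounding $\Gamma_\theta$.* A flagged contender contributes exactly $\Lambda$. A flagged gauge has $N_j=\Lambda/\omega_j\le2h$, so all its observed entries of $\mu$ equal $-3$. It too contributes $\Lambda$.

Contender $i^*$ contributes at most $n/k^2$. By (10) and $2^M\le\sqrt k$, each gauge forced to level $M$ contributes at most $nk^{-3/2}/6$. Together, these contribute at most $nk^{-3/2}$.

Any other alternative with a positive contribution is an eligible gauge with $x=x(N_j)\ge1$. It has $N_j>2^xh\ge2h$, so $N_j\le4(N_j-\Lambda/\omega_j)$. By (10), its contribution is at most
$$6g^2N_j\le24g^2\big(N_j-\Lambda/\omega_j\big).$$
Since $24g^2=2/(3k)\le1/W$, summing all contributions gives
$$\Gamma_\theta\le\Lambda+\frac{n-\Lambda W}{W}+nk^{-3/2}=n\Big(\frac1W+k^{-3/2}\Big).$$
Thus (b) holds with
$$\kappa=\frac{W}{1+Wk^{-3/2}}\ge W-W^2k^{-3/2}\ge k+\frac{M\sqrt k}{6}-O(\sqrt k).$$
Substituting $M=\lfloor\frac12\log_2k\rfloor$ completes the proof. $\square$

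### A.4. Section 2: The main comparison

**Proof of Theorem 1.** For any $C>V$, choose $\pi$ with worst-case total cost at most $C$. Its expected sampling cost and its EOC are then each at most $C$ throughout $\Theta$. Opportunity costs are nonnegative, so Theorem 7 shows that Procedure Convert has EOC at most $3C$. Hence
$$F\le\big(k+O(\sqrt k\log k)\big)C+3C.$$
Letting $C\downarrow V$ proves the upper bound. The lower bound follows from Lemma 3 and Proposition 8. $\square$
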